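# ON A SHORT PROOF OF THE EIGENSTRUCTURE OF DIRECTIONAL REGRESSION FOR ELLIPTICAL PREDICTORS WITH QUADRATIC VARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Luo (2018) determined the eigenstructure of directional regression and of principal Hessian directions for a standardized elliptical predictor with finite fourth moments and quadratic conditional variance. He deduced that directional regression recovers the central subspace in all large dimensions, provided that the subspace has bounded dimension, its eigenvalues are positive and comparable, and the fourth moment of the normalized radius tends to one. We give a short, self-contained proof of these theorems. The kernel matrix of directional regression is the mean square of a random matrix, and we work with that matrix before it is squared. One eigenvector equation gives the eigenstructure, and one trace inequality compares the eigenvalues. The kernel matrix is never expanded, and no calculation with its entries is needed.

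*Key words and phrases:* Central subspace, directional regression, principal Hessian directions, quadratic variance ellipticity family, reflection symmetry.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $Y$. Formally, one seeks $\beta\in\mathbb R^{p\times d}$, with $1\le d<p$, such that

$$Y\perp\!\!\!\perp X\mid\beta^{\mathsf T}X. \tag{1.1}$$

The smallest column space of such a $\beta$ is the central subspace $\mathcal S_{Y|X}$ (Cook (1998)). Asking only that $E(Y|X)$ be a function of $\beta^{\mathsf T}X$ leads to the central mean subspace $\mathcal S_{E(Y|X)}$ (Cook and Li (2002)). As usual, the subspace under study is assumed to exist, and $X$ has mean zero and covariance matrix $I_p$.

Principal Hessian directions (pHd; Li (1992)) and directional regression (DR; Li and Wang (2007)) look for $\mathcal S_{E(Y|X)}$ and $\mathcal S_{Y|X}$, respectively, among the eigenvectors of the kernel matrices

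$$M_{pHd}=E[XX^{\mathsf T}\{Y-E(Y)\}],\qquad M_{DR}=E(H^2).$$

Here $H$ is the symmetric random matrix

$$H=E\{(X-\tilde X)(X-\tilde X)^{\mathsf T}\mid Y,\tilde Y\}-2I_p, \tag{1.2}$$

and $(\tilde X,\tilde Y)$ is an independent copy of $(X,Y)$.

For normal $X$, Li and Wang (2007) showed that $H$ annihilates the orthogonal complement of the central subspace. For elliptical $X$, the matrix $\mathrm{var}(X|Y)$ acts on that complement as a scalar depending on $Y$. This observation goes back to Cook and Weisberg (1991); see Schott (1994) and Luo, Wang and Tsai (2009) for related work on second inverse moments under ellipticity.

Luo (2018) introduced the quadratic variance ellipticity family. His central result, Theorem 4, states that in this family $M_{DR}$ has a single, explicit eigenvalue on the complement, and that this eigenvalue is not the largest when $p>2d$ and $M_{DR}\ne0$. His Theorem 6 derives exact consistency in high dimensions, and his Theorem 2 is the counterpart of Theorem 4 for pHd. The only proof of Theorem 4 that we know is the original one. It imports a four-term expansion of $M_{DR}$ from Li and Wang (2007) and checks entry by entry that an off-diagonal block vanishes. It then writes a diagonal entry as a double sum of inverse moments and bounds the summands in pairs.

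In this paper, we replace those four steps by two identities for $H$. With $\beta$ an orthonormal basis of $\mathcal S_{Y|X}$, they have the form

$$H\gamma=\delta\tau\gamma\quad(\gamma\perp\mathcal S_{Y|X}),\qquad \mathrm{tr}(\beta^{\mathsf T}H\beta)=\tau+\text{a term orthogonal to }\tau\text{ in }L^2,$$

where $\delta$ is a constant and $\tau$ is a random scalar. Taking mean squares in the first gives the eigenvalue, and doing so in the second bounds it. We obtain Luo's Theorems 2, 4 and 6 under their original hypotheses, and we also prove his preliminary Theorem 1, so that no result on inverse regression is quoted. His Theorems 3 and 5, on selecting eigenvalues from a sample, are separate perturbation statements and are not treated here.

Section 2 describes the family, Sections 3 and 4 deal with pHd and directional regression, and Section 5 with high dimensions. All proofs are in the Appendix.

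## 2. Elliptical Predictors with Quadratic Variance

We first fix notation. The matrix $\beta=(\beta_1,\ldots,\beta_d)$ has orthonormal columns, and $\gamma$ is a unit vector orthogonal to them. We write

$$R=p^{-1/2}\|X\|,\qquad T=\|\beta^{\mathsf T}X\|^2-d,$$

so that $E(R^2)=1$ and $E(T)=0$. The eigenvalues $\lambda_i(M)$ of a symmetric matrix $M$ are listed by decreasing absolute value, and $\beta_i(M)$ are corresponding orthonormal eigenvectors, with any choice allowed in case of ties.

Throughout, as in Luo (2018), $X$ is standardized and elliptical, so that its law is invariant under orthogonal maps, and $E(R^4)<\infty$. It belongs to the *quadratic variance ellipticity family* if, for all $\beta$ and $\gamma$ as above, there are $a\in\mathbb R$ and $B\in\mathbb R^{d\times d}$ with

$$\mathrm{var}(\gamma^{\mathsf T}X\mid\beta^{\mathsf T}X)=a+(\beta^{\mathsf T}X)^{\mathsf T}B(\beta^{\mathsf T}X). \tag{2.1}$$

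Examples are the normal distribution, the uniform distribution on a sphere, and the Pearson Type II distributions. Put $\kappa=pE(R^4)/(p+2)$ and $s=1-1/\kappa$. Luo's parameter is

$$\delta=\frac{pE(R^4)-(p+2)}{p(d+2)E(R^4)-d(p+2)}=\frac{s}{2+ds}. \tag{2.2}$$

Since $E(R^4)\ge1$, we have $-2/p\le s<1$, and so $2+ds>0$. The last expression in (2.2) shows that $\delta$ increases with $E(R^4)$ and lies in $[-1/(p-d),\,1/(d+2))$. In particular,

$$d|\delta|<1\quad\text{if }p>2d. \tag{2.3}$$

We state the rest of Luo's Theorem 1 as an eigenvector equation.

**Theorem 1.** *If $X$ is in the quadratic variance ellipticity family, then*

$$E(\gamma^{\mathsf T}X\mid\beta^{\mathsf T}X)=0,\qquad E(XX^{\mathsf T}-I_p\mid\beta^{\mathsf T}X)\,\gamma=\delta T\gamma. \tag{2.4}$$

Eigenvector equations are convenient for the following reason. Suppose that a symmetric matrix $M$ satisfies

$$M\gamma=\mu\gamma\quad\text{for all }\gamma\perp\mathcal S, \tag{2.5}$$

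where $\mathcal S$ is the column space of $\beta$. Then $M$ also preserves $\mathcal S$, so its eigenvectors can be chosen as a basis of $\mathcal S$ together with a basis of $\mathcal S^\perp$. If $A_0$ indexes the former, then $\lambda_j(M)=\mu$ for $j\notin A_0$, and $\sum_{i\in A_0}\lambda_i(M)=\mathrm{tr}(\beta^{\mathsf T}M\beta)$.

## 3. pHd for a Non-Normal Predictor

The kernel matrix of pHd is a weighted average of $XX^{\mathsf T}-I_p$, so it inherits (2.4) directly. We assume $E\{|Y|(1+\|X\|^2)\}<\infty$ in this section, so that the matrix is defined. The next statement is Luo's Theorem 2.

**Theorem 2.** *Let $X$ be in the quadratic variance ellipticity family, and let $d=\dim\mathcal S_{E(Y|X)}$. The eigenvectors of $M_{pHd}$ can be chosen so that $d$ of them, indexed by a set $A_0$, form an orthonormal basis of $\mathcal S_{E(Y|X)}$, and*

$$\lambda_j(M_{pHd})=\delta\sum_{i\in A_0}\lambda_i(M_{pHd}),\qquad j\notin A_0. \tag{3.1}$$

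*If $p>2d$ and $M_{pHd}\neq0$, then $1\in A_0$.*

The proof is Luo's calculation in vector form, which removes the separate check of the off-diagonal entries.

## 4. Directional Regression for a Non-Normal Predictor

The kernel matrix of directional regression involves a square, which makes its entries complicated. An eigenvector of $H$, however, is automatically an eigenvector of $H^2$. This leads to the main theorem, which is Luo's Theorem 4 with the additional inequality (4.2).

**Theorem 3.** *Let $X$ be in the quadratic variance ellipticity family, and let $d=\dim\mathcal S_{Y|X}$. The eigenvectors of $M_{DR}$ can be chosen so that $d$ of them, indexed by a set $A_0$, form an orthonormal basis of $\mathcal S_{Y|X}$. For every $j\notin A_0$,*

$$\lambda_j(M_{DR})=-2d^2\delta^2+2\delta^2E\Big[\Big(\sum_{i\in A_0}E\big[\{\beta_i(M_{DR})^{\mathsf T}X\}^2\mid Y\big]\Big)^2\Big] \tag{4.1}$$

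*and*

$$\lambda_j(M_{DR})\le d\delta^2\sum_{i\in A_0}\lambda_i(M_{DR}). \tag{4.2}$$

*If $p>2d$ and $M_{DR}\ne0$, then $1\in A_0$.*

Luo's proof reaches the bound $d^2\delta^2\lambda_1(M_{DR})$. Inequality (4.2) sharpens it, replacing the largest eigenvalue by the average eigenvalue on the central subspace.

## 5. Directional Regression in High-Dimensional Cases

Consider a sequence of pairs $(X^{(p)},Y^{(p)})$, with each $X^{(p)}\in\mathbb R^p$ in the quadratic variance ellipticity family. The quantities $R$, $d$, $\delta$, $A_0$ and $M_{DR}$ now depend on $p$, and we suppress this in the notation. The following is Luo's Theorem 6. We deduce it from the eigenvalue bound as he does.

**Theorem 4.** *Suppose that $E(R^4)\to1$ as $p\to\infty$, that (a) $d=O(1)$, and that (b) for some $r>0$ and all $p$, the following ratio is defined and satisfies*

$$\frac{\min_{i\in A_0}\lambda_i(M_{DR})}{\max_{i\in A_0}\lambda_i(M_{DR})}\ge r. \tag{5.1}$$

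*Then, for all large $p$, we have $\lambda_d(M_{DR})>\lambda_{d+1}(M_{DR})$, and the $d$ leading eigenvectors of $M_{DR}$ span the central subspace.*

Luo writes (5.1) in terms of the numbers $\beta_i^{\mathsf T}M_{DR}\beta_i$, for a basis $\beta$ of the central subspace. His proof treats these numbers as eigenvalues, so the basis is understood to consist of eigenvectors. The next example shows that the theorem must be read in this way.

**Example 1.** Let $X$ be standard normal in $\mathbb R^p$, $p\ge3$, and let $\phi$ be the univariate standard normal density. Choose $0<u<1<v$ with $u\phi(u)=v\phi(v)$, so that $\int_u^v(x^2-1)\phi(x)\,dx=0$. Put

$$Y=\mathbf 1(X_1>0)+2\cdot\mathbf 1(u\le|X_2|\le v).$$

The central subspace is spanned by the coordinate vectors $e_1$ and $e_2$. Given $Y$, the components of $X$ are independent with second moment one, and $E(X|Y)=\pm(2/\pi)^{1/2}e_1$. Thus $H=\pm(4/\pi)e_1e_1^{\mathsf T}$ and $M_{DR}=(16/\pi^2)e_1e_1^{\mathsf T}$. For the basis $(e_1\pm e_2)/\sqrt2$, the two numbers $\beta_i^{\mathsf T}M_{DR}\beta_i$ are equal and positive. Yet $M_{DR}$ does not distinguish $e_2$ from $e_3$ for any $p$.

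## Appendix

*Proof of Theorem* 1. The reflection $I_p-2\gamma\gamma^{\mathsf T}$ preserves the law of $X$ and fixes $\beta^{\mathsf T}X$. It changes the sign of $\gamma^{\mathsf T}X$, and of $(u^{\mathsf T}X)(\gamma^{\mathsf T}X)$ for every $u\perp\gamma$. These variables therefore have mean zero given $\beta^{\mathsf T}X$, and it remains to show that $E\{(\gamma^{\mathsf T}X)^2\mid\beta^{\mathsf T}X\}=1+\delta T$.

For any signed permutation matrix $O$, the pair $(O\beta^{\mathsf T}X,\gamma^{\mathsf T}X)$ has the law of $(\beta^{\mathsf T}X,\gamma^{\mathsf T}X)$. So (2.1) also holds with $O^{\mathsf T}BO$ in place of $B$, and averaging over $O$ makes $B$ a multiple of $I_d$. The conditional mean of $(\gamma^{\mathsf T}X)^2$ is thus affine in $T$, with intercept $1$ because $E(T)=0$.

To find the slope we compare with the normal distribution, as Luo (2018) does. An orthogonally invariant vector is a radius times an independent uniform direction, so each fourth-order moment of $X$ is $\kappa$ times that of a standard normal vector. The slope is therefore

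$$\frac{E\{(\gamma^{\mathsf T}X)^2T\}}{E(T^2)}=\frac{d\kappa-d}{d(d+2)\kappa-d^2}=\frac{s}{2+ds}=\delta.\qquad\square$$

*Proof of Theorem* 2. Let $\beta$ span $\mathcal S_{E(Y|X)}$. Then $w=E(Y|X)-E(Y)$ is a function of $\beta^{\mathsf T}X$ with mean zero, and $M_{pHd}=E\{w(XX^{\mathsf T}-I_p)\}$. By (2.4),

$$M_{pHd}\,\gamma=\delta E(wT)\,\gamma=\delta\,\mathrm{tr}(\beta^{\mathsf T}M_{pHd}\beta)\,\gamma.$$

This is (2.5), and it gives $A_0$ and (3.1). If $p>2d$ and $M_{pHd}\neq0$, then (2.3) gives $|\lambda_j|\le d|\delta||\lambda_1|<|\lambda_1|$ for $j\notin A_0$, so $1\in A_0$. $\square$

*Proof of Theorem* 3. Let $\beta$ span $\mathcal S_{Y|X}$, and define the mean-zero quantities

$$m=E(X|Y),\qquad K=E(XX^{\mathsf T}-I_p\mid Y),\qquad t=E(T|Y)=\mathrm{tr}(\beta^{\mathsf T}K\beta).$$

A tilde denotes the same function of $\tilde Y$, and $\tau=t+\tilde t$. By (1.1), conditioning (2.4) on $Y$ gives $\gamma^{\mathsf T}m=0$ and $K\gamma=\delta t\gamma$ for all $\gamma\perp\mathcal S_{Y|X}$. In particular, $m\in\mathcal S_{Y|X}$. By (1.2) and independence, $H=K+\tilde K-m\tilde m^{\mathsf T}-\tilde mm^{\mathsf T}$. Hence

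$$H\gamma=\delta\tau\gamma,\qquad \mathrm{tr}(\beta^{\mathsf T}H\beta)=\tau-2m^{\mathsf T}\tilde m. \tag{A.1}$$

Applying the first identity twice and taking expectations gives $M_{DR}\gamma=\mu\gamma$, where $\mu=\delta^2E(\tau^2)=2\delta^2[E\{(t+d)^2\}-d^2]$. This is (2.5), and it gives $A_0$ and (4.1).

The two terms in the second identity are orthogonal in $L^2$, since $E(t\,m^{\mathsf T}\tilde m)=E(tm)^{\mathsf T}E(\tilde m)=0$, and likewise for $\tilde t$. (This is the orthogonality behind the decomposition of Hoeffding (1948).) Together with the Cauchy–Schwarz inequality, this yields

$$\mu\le\delta^2E\Big\{\Big(\sum_{i=1}^d\beta_i^{\mathsf T}H\beta_i\Big)^2\Big\}\le d\delta^2\sum_{i=1}^dE\|H\beta_i\|^2=d\delta^2\,\mathrm{tr}(\beta^{\mathsf T}M_{DR}\beta),$$

which is (4.2). If $p>2d$ and the positive semi-definite matrix $M_{DR}$ is nonzero, then $\mu\le d^2\delta^2\lambda_1<\lambda_1$ by (2.3), so $1\in A_0$. $\square$

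*Proof of Theorem* 4. Since $E(R^4)\to1$, we have $s\to0$, and so $d\delta\to0$ by (2.2) and (a). As soon as $d^2\delta^2<r$, (4.2) and (b) give, for every $j\notin A_0$,

$$\lambda_j\le d^2\delta^2\max_{i\in A_0}\lambda_i<\min_{i\in A_0}\lambda_i.$$

Thus $A_0=\{1,\ldots,d\}$ and $\lambda_d>\lambda_{d+1}$. $\square$
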